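\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\eps{\epsilon}

\title{Half-Basins: What Graph Max Shift Recovers\\ When It Is Only Weakly Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Max Shift clusters a graph by moving each node repeatedly to its neighbor of highest degree. On a planar random geometric graph with $n$ nodes and radius $n^{-a}$, where $1/6<a<1/4$, its output is known to be asymptotically a refinement of the partition into basins of attraction of the density. We identify that refinement. Let $\kappa$ be the condition number of the Hessian at a mode. If $a<(2\kappa-1)/(8\kappa-2)$, the basin of that mode is cut into exactly two macroscopic clusters along a deterministic curve, the strong stable manifold of the gradient flow. If $a>(2\kappa-1)/(8\kappa-2)$, the basin is shattered into clusters of vanishing mass. For a Gaussian density in the first regime, the algorithm recovers the sign of the first principal component from the adjacency matrix alone.
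\end{abstract}

\section{Introduction}

A hill-climbing method for clustering groups together the points whose ascending paths end at the same place. The intended target, following Fukunaga and Hostetler \cite{FH}, is the partition into basins of attraction of the gradient flow of the density, and many such methods are known to recover it when there is enough smoothing \cite{AQ}. With too little smoothing, the estimated landscape has spurious summits and the basins break up. This oversegmentation is ordinarily treated as noise, to be repaired by merging clusters.

Graph Max Shift, studied by Arias-Castro, Coda and Qiao \cite{ACQ}, is a setting where one cannot simply choose to smooth more. It climbs the degree function of a graph, and when the graph is geometric, the connectivity radius $\eps$ serves as both bandwidth and step size. In the plane, with $\eps=n^{-a}$, the method with a merging step is shown in \cite[Th~3.3]{ACQ} to be consistent when $a<1/6$. For $a<1/4$, the method without merging is shown to be \emph{weakly} consistent: it rarely joins nodes from different basins, so that its output is nearly a refinement of the population partition. The partition into singletons also has that property, which leads to our question.
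\begin{quote}
\textit{In the range where Graph Max Shift is only known to be weakly consistent, does its output converge, and if so, to which partition?}
\end{quote}

We answer this question in the plane for $1/6<a<1/4$, apart from one critical exponent per mode. The output does converge, and the limit is deterministic. The basin of a sufficiently elongated mode is cut in two, according to the side from which the gradient lines arrive at the mode. The basin of a rounder mode is shattered. The transition takes place at an explicit exponent that depends only on the condition number of the Hessian.

The first case is perhaps unexpected. In this range the paths do not reach the mode: they are stopped by noise a polynomial number of hops away from it. Nevertheless, all but a vanishing fraction of the paths from one half of the basin stop at the very same node, because they coalesce shortly before they are stopped.

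Section~\ref{sec:prelim} defines the half-basins. Section~\ref{sec:main} recalls the algorithm, discusses related work and states the result. Section~\ref{sec:ex} works out the Gaussian case, and Section~\ref{sec:disc} lists what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $f$ be a density on $\bbR^2$ which is three times continuously differentiable, vanishes at infinity, and has a non-singular Hessian at each critical point where $f>0$. Let $\gamma_p$ solve $\dot\gamma=\nabla f(\gamma)$ with $\gamma(0)=p$. The basin of a mode $x^*$ is the set of $p$ such that $\gamma_p(\infty)=x^*$. The basins of the modes cover $\{f>0\}$ up to a null set; see \cite{AQ}.

Let $-\lambda_1\ge-\lambda_2$ be the eigenvalues of $\nabla^2f(x^*)$, and call $\kappa=\lambda_2/\lambda_1\ge1$ the \emph{condition number} of the mode. Each $p\ne x^*$ in the basin has a direction of arrival
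\[
u(p)=\lim_{t\to\infty}\frac{\gamma_p(t)-x^*}{\|\gamma_p(t)-x^*\|}.
\]
When $\kappa>1$, exactly two gradient lines arrive along the eigenspace of $-\lambda_2$. Together with $x^*$ they form the strong stable manifold, a curve of measure zero. For all other points $u(p)=\pm u^*$, where $u^*$ is a unit eigenvector for $-\lambda_1$. These are classical facts about planar nodes \cite[Ch~15]{CL}. We call $\{u=u^*\}$ and $\{u=-u^*\}$ the \emph{half-basins} of $x^*$.

\section{The Limiting Partition}\label{sec:main}

\subsection{Description}

Let $X_1,\dots,X_n$ be iid from $f$, and make $i$ and $j$ neighbors when $\|X_i-X_j\|\le\eps$, each node being its own neighbor. Rank the nodes by degree, with ties going to the larger index. Graph Max Shift moves from a node to its top-ranked neighbor until it reaches a fixed point, called the terminal node. Two nodes are clustered together when their terminal nodes coincide. We apply no merging step.

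\subsection{Connections to other work}

Steepest ascent on a neighborhood graph goes back to Koontz, Narendra and Fukunaga \cite{KNF}, and ascent by degree was considered for scale-free networks in \cite{CKB}. The closest result to ours is the theorem of \cite{ACQ} quoted above. Other analyses of modal clustering, such as \cite{AQ,CCM} and the recent \cite{ZC}, take the basins as the target and bound the distance to them. We are not aware of earlier work in which an undersmoothed method is shown to converge to a different nontrivial partition. That gradient lines bunch together along filaments is exploited in \cite{GPVW}.

Our proof is closer in spirit to the study of coalescence in drainage networks \cite{FLT,GRS} and in the directed spanning forest \cite{BB,CSST,GS}. We borrow the general plan from that literature: resample the explored region, find renewals, and treat the distance between two paths as a martingale. Its theorems do not apply here. Our paths can cross, every step depends on sample points used by the preceding steps, and the steps are nearly deterministic, so that two paths can run side by side and remain out of step. The size of the randomness in a single step is a cube-root effect of the kind found by Chernoff \cite{Ch} for the flat-kernel mode estimator.

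\subsection{Convergence}

Let $\Pi_n(p,p')$ be the probability that nodes $1$ and $2$ are clustered together given $X_1=p$ and $X_2=p'$. Define
\[
a_c(\kappa)=\frac{2\kappa-1}{8\kappa-2},
\]
which increases from $1/6$ to $1/4$ as $\kappa$ increases from $1$ to $\infty$.

\begin{theorem}\label{thm:main}
Let $f$ be as in Section~\ref{sec:prelim} and let $\eps=n^{-a+o(1)}$ with $1/6<a<1/4$. The following holds for $f\otimes f$-almost every $(p,p')$. If $p$ and $p'$ lie in different basins, then $\Pi_n(p,p')\to0$. Suppose they both lie in the basin of a mode with condition number $\kappa$.
\begin{enumerate}
\item[(i)] {\em Bisection.} If $a<a_c(\kappa)$, then $\Pi_n(p,p')\to1$ when $p$ and $p'$ lie in the same half-basin, and $\Pi_n(p,p')\to0$ otherwise.
\item[(ii)] {\em Shattering.} If $a>a_c(\kappa)$, then $\Pi_n(p,p')\to0$.
\end{enumerate}
\end{theorem}

Suppose that $a\ne a_c(\kappa)$ for every mode. Partition the nodes by half-basins in the basins of type (i), and into singletons in the basins of type (ii). By dominated convergence, the expected fraction of pairs on which this partition disagrees with the output of the algorithm tends to zero. In other words, their Rand index tends to one in probability.

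The exponent can be understood as follows. Measure lengths in units of $\eps$. The paths start at distance of order $R=1/\eps$ from the mode. Noise stops them at distance about $L=(n\eps^6)^{-1/2}$, where the slope of the expected degree is comparable to its standard deviation. By then the flow has squeezed a half-basin into a stream of width $R(L/R)^\kappa$, while each path has diffused sideways by about $\sqrt L$. The outcome is decided by the ratio
\begin{equation}\label{ratio}
R(L/R)^\kappa/\sqrt L=n^{(2\kappa-1/2)(a-a_c(\kappa))+o(1)}.
\end{equation}

\section{An Example}\label{sec:ex}

Let $f$ be Gaussian with principal variances $\sigma_1^2\ge\sigma_2^2$. There is a single basin, and $\kappa=\sigma_1^2/\sigma_2^2$. When $\kappa>1$ the half-basins are the two half-planes bounded by the minor axis. Take $\eps=n^{-1/5}$, and note that $a_c(3/2)=1/5$. If $\sigma_1^2/\sigma_2^2>3/2$, the algorithm returns two clusters of size $n/2+o_P(n)$, which agree with the sign of the first principal component on all but $o_P(n)$ nodes. If $\sigma_1^2/\sigma_2^2<3/2$, its largest cluster has size $o_P(n)$.

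In the first case the split into two groups is balanced and reappears, in the same place, in every large sample. Stability across samples is therefore no evidence that the clusters correspond to distinct modes.

\section{Discussion}\label{sec:disc}

\subsection{The critical exponent and finite samples}
The theorem does not cover $a=a_c(\kappa)$, where the subpolynomial factor in $\eps$ should matter. It is also purely asymptotic. The proof of (i) takes place between two nearby powers of $\log n$ and gives no useful bound at practical sample sizes. We have not run simulations.

\subsection{Higher dimensions}
The proof of (i) uses the fact that the sideways distance between two paths is one-dimensional. By analogy with \cite{FLT,GRS}, one may expect dimension three to be borderline and bisection to fail in higher dimensions. We do not prove this.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ may depend on $f,a,p,p'$ and change from line to line. An event is \emph{overwhelming} if it fails with probability $O(n^{-A})$ for every $A$. We write $B(x,r)$ for a closed disc and $B(x)=B(x,1)$.

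\subsection{Preliminaries}

\subsubsection{Reductions}\label{sec:red}
Fix non-critical points $p,p'$ in basins of modes, not on a strong stable manifold and not on a common gradient line. This excludes a null set of pairs. We replace $X_3,\dots,X_n$ by a Poisson process of intensity $(n-2)f$, with iid uniform marks to break ties.

Since $a<1/4$, on compact subsets of $\{f>0\}$ the normalized degree is $f+o_P(\eps)$ uniformly and the sample is $o_P(\eps)$-dense. Away from critical points, a step is thus $\eps\nabla f/\|\nabla f\|+o_P(\eps)$. Gr\"onwall's inequality, used as in \cite[Sec~6.3]{ACQ}, gives the following.
\begin{quote}
(F)\quad Until it enters any fixed neighborhood of the mode, the path from $p$ follows $\gamma_p$ to within $o_P(1)$.
\end{quote}
Proposition~\ref{prp:main} will show that the entire path stays within $o_P(1)$ of $\gamma_p$. On the $\delta$-neighborhood of $\gamma_p\cup\gamma_{p'}$, the total variation distance between the Poisson and iid samples is at most the mass of that neighborhood \cite{BH}, which is $O(\delta)$. As $\delta$ is arbitrary, it suffices to treat the Poisson model.

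\subsubsection{Scaling and flow}
Put the mode of $p$ at the origin, rotate so that $u(p)=(-1,0)$, and take $\eps$ as the unit of length. We call the first coordinate $x_1$ the \emph{level} of $x$. Set
\[
m=(n-2)\eps^2,\qquad R=1/\eps,\qquad L=R^2/\sqrt m .
\]
Both $L$ and $R/L$ are at least $n^c$. The sample is a Poisson process $\omega$ of intensity $\lambda(x)=mf(\eps x)$. Let $F(x)=m^{-1/2}\omega(B(x))$ for $x\in\bbR^2$, and let $T(y)$ be the top-ranked node in $B(y)$, or $y$ if there is none. A path is a sequence $y^{k+1}=T(y^k)$. Define a slope $g(x)$ and a unit vector $N(x)$ by $g N=\pi m^{-1/2}\nabla\lambda$.

For small constants $c_0$ and $\delta_0$, define, rounding to integers,
\[
r_0=\delta_0R,\qquad r_1=L(\log n)^{0.57},\qquad r_2=L(\log n)^{0.51},\qquad r_3=L(\log n)^{1/3},
\]
\[
\cK=\{x:\ -2r_0\le x_1\le-r_3/2,\ |x_2|\le c_0|x_1|\}.
\]
We choose $c_0$, then $\delta_0$, so that $\|N-(1,0)\|\le1/100$ on $\cK$, the two starting points are outside $B(0,4r_0)$, and inside that disc $\gamma_p$ satisfies $|x_2|\le-c_0x_1/2$. If $p'$ has the same mode and direction of arrival, we require the same of $\gamma_{p'}$. On $\cK$,
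\begin{equation}\label{basic}
\lambda\asymp m,\qquad \|\nabla^2\lambda\|\le C\sqrt m/L,\qquad g\asymp|x_1|/L,\qquad c(\log n)^{1/3}\le g\le C(\sqrt m/L)^{1/2}.
\end{equation}
Estimates stated on $\cK$ hold equally within a polylogarithmic distance of it.

Let $\psi(x)$ be the second coordinate of the point where the gradient line through $x$ reaches level $-L$. Thus $\psi$ is constant on gradient lines and $\nabla\psi\perp N$. Put $J_t=(L/|t|)^\kappa$.

\begin{lemma}\label{lem:psi}
At a point of $\cK$ of level $t$, we have $\partial_2\psi\asymp\|\nabla\psi\|\asymp J_t$ and $\|\nabla^2\psi\|\le CJ_t/|t|$.
\end{lemma}

\begin{proof}
Gradient lines solve $dx_2/dx_1=\phi:=\partial_2\lambda/\partial_1\lambda$. In the cone of aperture $2c_0$, Taylor's formula gives
\[
\phi=\frac{\kappa x_2}{x_1}+O\Big(\frac{|x_1|}R\Big),\quad \partial_2\phi=\frac\kappa{x_1}+O\Big(\frac1R\Big),\quad \partial_1\phi=O\Big(\frac1{|x_1|}\Big),\quad \partial_2^2\phi=O\Big(\frac1{R|x_1|}\Big).
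\]
By the first estimate, lines issued from $\cK$ stay in that cone if $\delta_0$ is small. Integrating along the line, $\partial_2\psi=\exp\int_t^{-L}\partial_2\phi\asymp J_t$. Differentiating again,
\[
|\partial_2\log\partial_2\psi|\le C\int_L^{|t|}(Rs)^{-1}(s/|t|)^\kappa\,ds\le C/R .
\]
The other derivatives are obtained from $\partial_1\psi=-\phi\,\partial_2\psi$.
\end{proof}

\subsubsection{Approximations}
Each local argument takes place within distance $\log^4n$ of a base point in $\cK$, and is uniform in that point. We write $g,N$ for the values at the base point, $v$ for a unit vector orthogonal to $N$, and
\[
\ell=\log g,\qquad w=\ell g^{-2/3}.
\]
We say that $\omega$ is \emph{regular} in a region if every disc of radius $m^{-1/2}\log n$ in the region contains a node, and
\[
|\omega(V)-\E\,\omega(V)|\le\ell\sqrt{m(|V|+g^{-3})}
\]
for every subset $V$ of diameter at most $2$ which is a Boolean combination of at most six discs. Here $|V|$ is the area. Note that $m^{-1/2}\log n\le n^{-c}g^{-2}$ by \eqref{basic}.

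\begin{lemma}\label{lem:reg}
In any given region within distance $\log^4n$ of the base point, regularity fails with probability at most $e^{-c\ell^2}$. When it holds, for points at distance at least $2$ from the complement of the region and with $\|x-x'\|\le10$,
\begin{gather}
F(x)-F(x')=gN\cdot(x-x')+O\big(\ell\sqrt{\|x-x'\|+g^{-3}}\big),\label{incr}\\
T(y)=y+N+o(w).\label{step}
\end{gather}
Every maximizer of $F$ over $B(y)$ is also $y+N+o(w)$.
\end{lemma}

\begin{proof}
The sets $V$ form a VC class. Talagrand's inequality for such classes \cite[Th~2.1, Cor~2.2]{GG}, applied in a disc of radius $5$ after conditioning on its number of points, gives for $s\le\pi$
\begin{equation}\label{vc}
\P\Big(\sup_{|V|\le s}|\omega(V)-\E\,\omega(V)|>z\sqrt{ms}\Big)\le Ce^{-cz^2}\quad\text{if } C\log(10/s)\le z^2\le cms .
\end{equation}
Take $z=\ell/2$ and a union bound over dyadic $s\ge g^{-3}$ and polylogarithmically many discs, using $\ell\ge c\log\log n$. An empty disc has probability at most $e^{-c\log^2n}$.

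Since $\nabla\E F=gN+O(\log^4n/L)$, applying regularity to $B(x)\setminus B(x')$ and $B(x')\setminus B(x)$ gives \eqref{incr}. If $x\in B(y)$ is at distance $s$ from $y+N$, then $N\cdot(x-y)\le1-s^2/2$. There is a node of $B(y)$ within $g^{-2}$ of $y+N$. For $x$ to be as high as that node we need $gs^2\le C\ell\sqrt{s+g^{-2}}$, so that $s=O((\ell/g)^{2/3})=o(w)$.
\end{proof}

The bound $e^{-c\ell^2}$ is smaller than every power of $1/g$ and of $1/\log n$.

\subsubsection{Changes of measure}
The Kullback--Leibler divergence between Poisson processes of intensities $\lambda$ and $\lambda'$ is at most $\int(\lambda-\lambda')^2/\lambda'$, and their total variation distance is at most its square root. We also use a form of sprinkling, a standard device in percolation.

\begin{lemma}\label{lem:spr}
Let $\tilde\omega$ be the union of $\omega$ and an independent Poisson process of intensity $\nu$, and call $\chi=\int\nu^2/\lambda$ its cost. If $q\ge2$ and $q\nu\le\lambda$, then for every event $E$,
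\[
\P(\omega\in E)\ge\big(e^{-q\chi}\,\P(\tilde\omega\in E)\big)^{q/(q-1)}.
\]
\end{lemma}

\begin{proof}
The likelihood ratio has $q$th moment $\exp\int\lambda\{(1+\nu/\lambda)^q-1-q\nu/\lambda\}\le e^{q^2\chi}$. Apply H\"older's inequality.
\end{proof}

Let $g^{-3}\le\rho\le\sigma\le1/10$ and $A\sqrt{m\rho}\ge n^c$, and let $\Theta$ be a set of unit vectors whose complement has arc length at most $1/10$. A \emph{cusp} at $z$ with parameters $(\rho,\sigma,A)$ is a Poisson process with intensity
\[
\nu\big(z+(1-h)\vartheta\big)=C_0A\sqrt{m/h},\qquad \rho/100\le h\le\sigma,\quad\vartheta\in\Theta,
\]
where $C_0$ is a large absolute constant. Let $G$ be the function that it adds to $F$.

\begin{lemma}\label{lem:cusp}
A cusp costs $O(A^2\ell)$, and $G$ attains its maximum at every point of $B(z,\rho/100)$. With overwhelming probability, $G(z)\le CA\sqrt\sigma$ and
\[
G(x)\le G(z)-A\sqrt{\|x-z\|\wedge\sigma}\qquad\text{whenever }\|x-z\|\ge\rho .
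\]
\end{lemma}

\begin{proof}
The cost is at most $CA^2\int_{\rho/100}^\sigma dh/h$. If $\|x-z\|\le\rho/100$, then $B(x)$ contains all the added points, whose expected number is $O(A\sqrt{m\sigma})$. If $s=\|x-z\|\ge\rho$, then $B(x)$ misses those with $\vartheta\cdot(z-x)\ge s/2$ and $h<s/2$. These include all points in a cell formed by one of twelve fixed sectors of $30^\circ$ and a dyadic band $h\asymp s\wedge\sigma$. The cell has expected count at least $cC_0A\sqrt{m(s\wedge\sigma)}$. There are $O(\ell)$ cells, and Chernoff's bound concludes.
\end{proof}

\subsection{Results about a single path}

We show that a path quickly forgets its past. By symmetry, it then has almost no sideways drift.

\subsubsection{Stability of a step}
In this subsection and in Lemma~\ref{lem:renew}, set $\rho=g^{-2}\ell^{-8}$ and $\delta=\ell^{-2}$. Call $z$ a \emph{peak} for $y$ if $\|z-y-N\|\le w/2$, $\|z-y\|\le1-2\rho$, and some $x\in B(z,\rho/100)$ satisfies
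\begin{equation}\label{peak}
F(x')\le F(x)-\delta\sqrt{\|x'-z\|}
\end{equation}
for all $x'\in B(y,1+\rho)\cap B(y+N,2w)$ with $\|x'-z\|\ge\rho$.

\begin{lemma}\label{lem:peak}
A given point $y$ has a peak with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $B^\pm=B(y\pm10\rho N)$ and $W=B^+\cap B(y+N,2w)$. The set $W$ contains $B(y,1+\rho)\cap B(y+N,2w)$. Cover $W$ by an ordered family of at most $g^4$ squares $Q$ of diameter $\rho/100$, with centers $z_Q$. Let $E_Q$ be the event that $Q$ is the first square containing a maximizer $x$ of $F$ over $W$. Let $E'_Q\subset E_Q$ be the event that moreover \eqref{peak} holds, with $z=z_Q$, for all $x'\in W$ with $\|x'-z_Q\|\ge\rho$.

Add a cusp at $z_Q$ with parameters $(\rho,5w,\delta)$, using all directions. By Lemma~\ref{lem:cusp}, this turns $E_Q$ into $E'_Q$ with overwhelming probability. Apply Lemma~\ref{lem:spr} with $q=\ell^2$, so that $q\chi=O(1/\ell)$. We obtain $\P(E'_Q)\ge(1-o(1))\P(E_Q)$ whenever $\P(E_Q)\ge g^{-10}$. Summing over $Q$ shows that some $E'_Q$ occurs with probability $1-o(1)$.

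It remains to keep $z_Q$ away from the boundary of $B(y)$. Let $M^\pm=\max_{B^\pm}F$. A translation by $20\rho N$ changes $\lambda$ by $O(\sqrt m\,g\rho)$, so the laws of $M^+$ and $M^-$ are within $O(g\rho)$ in total variation. Under regularity both variables lie in a deterministic interval of length $O(\ell)$. Also, a maximizer $x^-$ over $B^-$ equals $y+N+o(w)$, so that $\|x^--y\|\le1-9\rho$, $x^-\in W$, and $M^-\le M^+=\max_WF$. The truncations of $M^\pm$ to that interval have means differing by $O(\ell g\rho)$. Markov's inequality gives
\[
\P\big(M^+-M^-\ge\delta\sqrt\rho\big)\le C\ell g\sqrt\rho/\delta+o(1)=o(1).
\]
Off this event, $E'_Q$ forces $\|x^--z_Q\|<\rho$, and $z_Q$ is a peak.
\end{proof}

\subsubsection{Killing}
To have deterministic control on backtracking, we fix $b\in\{1,\lceil\log n\rceil\}$ and declare a path \emph{dead} the first time that its last $b$ steps have gained less than $b/2$ in level. A dead path stays where it is. A path that has reached its terminal node dies within $b$ further steps. Before death, any $k$ consecutive steps gain at least $k/2-2b$. Hence a path needs $O(b)$ steps to gain one level or die, and it never loses more than $b+1$ levels. We use $b=1$ only at levels below $-r_2/2$.

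\begin{lemma}\label{lem:kill}
With overwhelming probability, the following holds for all paths in $\cK$. If $b=1$, no path dies at a level below $-r_2/2$. If $b=\lceil\log n\rceil$, a path can die only at its terminal node.
\end{lemma}

\begin{proof}
By \eqref{vc}, the event $\sup_{\cK}|F-\E F|\le(\log n)^{0.505}$ is overwhelming. Below level $-r_2/2$ this bound is $o(g)$, so every step is $N+o(1)$.

For the second claim, tile the plane with squares of side $1/2$, and call a square bad if $\omega$ is irregular within distance $5$ of it. Bad squares have probability $o(1)$ and a finite range of dependence. A step from any other square gains at least $0.98$. A path has at most two distinct positions in a square, since a position ranked above $y^{k+1}$ cannot lie in $B(y^k)$. If $b$ steps through distinct positions gain less than $b/2$, then $b/10$ of them start in bad squares, and $cb$ of these squares are mutually independent. There are at most $n^CC^b$ ways to choose the sequence of squares and this subset. The probability is at most $n^CC^b\,o(1)^{cb}$.
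\end{proof}

For an integer $t$, let $k(t)$ be the first index at which the path has level at least $t$ or is dead, and let $Y(t)=y^{k(t)}$. The path is \emph{alive at $t$} if it is not dead at index $k(t)$. Let $\cF_t$ be generated by all sample points except those in $B(0,3r_0)$ above level $t+2$. The path up to index $k(t)$ is $\cF_t$-measurable. A \emph{history} at $t$ is an arbitrary configuration up to level $t+2$ together with a path alive at $t$. Given the history, the sample above level $t+2$ is Poisson. The conditional statements below are uniform over histories with $Y(t)$ in $\cK$.

\subsubsection{Loss of memory}
A \emph{restricted step} from $y$ goes to the top-ranked node in $B(y)\cap B(y+N,w)$, or to $y+N$ if there is none. By \eqref{step} it is the true step under regularity. It reads the sample only in $B(y+N,w)$ and in the annulus of half-width $w$ around the unit circle centered at $y+N$. Indeed, any other point is a neighbor of all the candidates or of none. The region read has area $O(w)$.

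\begin{lemma}\label{lem:renew}
Fix a history at $t$, and let $t'=t+30b$ and $t''=t+60b$. There are a point $z_0\in B(Y(t'),5)$ and a Poisson process $\omega'$ of intensity $\lambda$, independent of $(\cF_{t'},z_0)$ and equal to $\omega$ above level $t'+10$, with the following property. Let $\hat y$ be the path in $\omega'$ started from $z_0$ at index $k(t')+5$. With probability $1-o(1)$, either $y$ is dead at $t'$, or both paths are alive at $t''$ and agree from index $k(t')+8$ to index $k(t'')$. In the latter case they agree at all later indices.
\end{lemma}

\begin{proof}
Condition on $\cF_{t'}$. We only need to consider the case where $y$ is alive at $t'$. Make five restricted steps from $Y(t')$, ending at $z_0$. Let $P$ be the union of $\{x_1\le t'+2\}$ and the regions read by these steps. Each region is determined by what was read before it, so given $\omega|_P$ the sample outside $P$ is Poisson. Let $\omega'$ be $\omega$ outside $P$ and an independent copy on $P$.

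Let $S_j$ be the annulus of half-width $10w$ around the unit circle centered at $z_0+jN$. Above level $t'+2$, the set $P$ is contained in $\bigcup_{j\le0}S_j$. The sets
\[
U_j=S_j\setminus(S_{j-1}\cup S_{j-2}),\qquad j=1,2,3,
\]
are therefore disjoint from each other and from $P$. Let $\omega^{(j)}$ be $\omega$ on $U_j$ and a further independent copy elsewhere. Given $\omega|_P$, these are three independent Poisson processes. By Lemma~\ref{lem:peak}, with probability $1-o(1)$ we can choose successively a peak $z_j$ for $z_{j-1}$ in $\omega^{(j)}$.

Given the history at $t$, with probability $1-o(1)$ all five processes are regular in the part of $B(Y(t),Cb)$ above level $t+2$. Assume this. From level $t+5$ on, $y$ obeys \eqref{step}. So it visits $z_0$ at index $k(t')+5$, and both paths are alive at $t''$.

We claim that in either process $\tilde\omega\in\{\omega,\omega'\}$, a step from any $y'\in B(z_{j-1},\rho)$ goes to the top node of $B(z_j,\rho)$. Let $x,x'\in B(z_0+jN,5w)$. The lune $B(x)\setminus B(x')$ lies in $S_j$ and has radial thickness at most $\|x-x'\|$. It meets $S_{j-1}\cup S_{j-2}$ in a set of directions of length $O(\sqrt w)$. Elsewhere on the lune, $\tilde\omega$ and $\omega^{(j)}$ agree. By regularity, the values of $F(x)-F(x')$ in these two processes differ by
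\[
O\Big(\ell\sqrt{\sqrt w\,\|x-x'\|+g^{-3}}\Big)=o\big(\delta\sqrt{\|x-x'\|}\big)\qquad\text{if }\|x-x'\|\ge\rho/2 .
\]
Thus \eqref{peak} holds in $\tilde\omega$ with $\delta/2$ in place of $\delta$. The point $x$ in \eqref{peak} is within $n^{-c}g^{-2}$ of a node of $\tilde\omega$, at which $F\ge F(x)-o(\delta\sqrt\rho)$ by \eqref{incr}. Finally $B(z_j,\rho)\subset B(y')$, and by \eqref{step} the step lands in $B(z_{j-1},1+\rho)\cap B(z_{j-1}+N,2w)$. This proves the claim.

After three steps from $z_0$, each path is at the top node of $B(z_3,\rho)$. This is the same node for both, because $B(z_3,1+\rho)$ misses $P$. The subsequent steps up to $t''$ coincide with restricted steps that do not read $P$, so they agree too. At $t''$ the paths share their last $b$ steps. They cannot afterwards lose more than $b+1$ levels, and so they never read $P$ again.
\end{proof}

Let $K=\lceil\log^3n\rceil$, and let $\xi_j=y^{k(t)+j}-y^{k(t)+j-1}$ be the $j$th step after $Y(t)$.

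\begin{lemma}\label{lem:mem}
With base point $Y(t)$, and for $1\le j\le K$,
\[
\big|\E[v\cdot\xi_j\mid\cF_t]\big|\le2^{1-j/(C_1b)}+CK^3/L .
\]
\end{lemma}

\begin{proof}
Fix a base point $x^\circ$. First consider a path started from a given $z\in B(x^\circ,K)$ in an unconditioned process. Without killing, the $v$-component of each of its first $K$ steps is a function of the sample in $B(z,K+2)$, odd under reflection in the line $z+\bbR N$. By \eqref{basic}, this reflection changes the intensity by $O(\sqrt mK^2/L)$, and hence the law by $O(K^3/L)$ in total variation. Killing is negligible by Lemma~\ref{lem:kill}. So these components have means at most $\eta:=CK^3/L$ in absolute value.

Let $\alpha_j\le1$ be the supremum of $|\E[v\cdot\xi_j\mid\text{history}]|$ over all $t$ and all histories with $\|Y(t)-x^\circ\|\le K-j$. Choose $C_1$ so that both paths of Lemma~\ref{lem:renew} reach $t''$ or die by index $k(t)+C_1b$, and let $j>C_1b$. Let $\hat\xi_j$ be the step of $\hat y$ with the same index as $\xi_j$. Let $I$ be the event that $y$ is alive at $t'$, and let $I'\subset I$ be the exceptional event of that lemma. Then
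\[
\E[v\cdot\xi_j]=\E[\mathbf 1_I\,v\cdot\hat\xi_j]+\E[\mathbf 1_{I'}\,v\cdot(\xi_j-\hat\xi_j)] .
\]
The first term is at most $\eta$ in absolute value, by the independence of $\omega'$. The event $I'$ has probability at most $1/4$ and is determined by the two processes up to level $t''+2$. Given these, each path is either dead or has a history at $t''$. Therefore
\[
\alpha_j\le\eta+\tfrac12\max_{j-C_1b\le i<j}\alpha_i ,
\]
and $\alpha_j\le2\eta+2^{1-j/(C_1b)}$ by induction.
\end{proof}

As long as $Y(t)$ is in or near $\cK$, define $M_t=\E[\psi(y^{k(t)+K})\mid\cF_t]$.

\begin{lemma}\label{lem:mart}
We have
\[
|M_t-\psi(Y(t))|+|M_{t+1}-M_t|\le CbJ_t,\qquad \big|\E[M_{t+1}-M_t\mid\cF_t]\big|\le n^{o(1)}J_t/L .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:psi},
\begin{equation}\label{corr}
M_t-\psi(Y(t))=\pm\|\nabla\psi(Y(t))\|\sum_{j\le K}\E[v\cdot\xi_j\mid\cF_t]+O(J_tK^2/|t|).
\end{equation}
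Lemma~\ref{lem:mem} and $\|Y(t+1)-Y(t)\|\le Cb$ give the first bound. The drift is the conditional mean of $\psi(y^{k(t+1)+K})-\psi(y^{k(t)+K})$. This involves $O(b)$ steps, each made at least $K-Cb$ steps after $Y(t+1)$. Condition on $\cF_{t+1}$, linearize $\psi$ at $Y(t+1)$, and apply Lemma~\ref{lem:mem}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first locate the terminal node. Index the path from $p$ so that $y^0$ is its first position in $B(0,4r_0)$ of level at least $-r_0$, and apply the killing rule from there on. Note that $y^0$ is $\cF_{-r_0}$-measurable.

\begin{proposition}\label{prp:main}
With probability tending to one, the path stays in $\cK$ after $y^0$, and its terminal node $y^\infty$ has level in $[-r_2,-r_3]$ and satisfies
\begin{equation}\label{term}
|\psi(y^\infty)-\psi(y^0)|\le n^{o(1)}\sqrt L .
\end{equation}
Moreover, the distance from $y^k$ to $\gamma_p$ is $o_P(\|y^k\|)$ uniformly in $k\ge0$. In particular, $y^\infty/\|y^\infty\|\to u(p)$ in probability.
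\end{proposition}

\begin{proof}
Take $b=\lceil\log n\rceil$, and stop at the first level where the path is dead or outside $\cK$. By Lemma~\ref{lem:mart} and Azuma's inequality, with overwhelming probability,
\[
|\psi(Y(t))-\psi(y^0)|\le n^{o(1)}\big(\sqrt{|t|}+|t|/L\big)J_t
\]
for all $t\le-r_3$ up to that level. The right-hand side is at most $n^{o(1)}\sqrt L$, and it is also $o(|t|J_t)$. By (F), $\psi(y^0)$ differs from the value of $\psi$ on $\gamma_p$ by $o_P(r_0J_{-r_0})$, which is $o_P(|t|J_t)$ since $\kappa\ge1$. By Lemma~\ref{lem:psi}, $Y(t)$ is within $o_P(|t|)$ of $\gamma_p$, uniformly in $t$. The intermediate positions are within $O(b)$ of these, so the path does not leave $\cK$.

By Lemma~\ref{lem:kill}, the path can die only at its terminal node, and not below level $-r_2$. Applying the next lemma at every twentieth level of $[-2r_3,-r_3-20]$ shows that it dies before level $-r_3$ with probability tending to one.
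\end{proof}

\begin{lemma}\label{lem:trap}
Let $b=\lceil\log n\rceil$ and $-2r_3\le t\le-r_3$. Given any history at $t$, the path is dead at $t+20$ with probability at least $n^{-o(1)}$.
\end{lemma}

\begin{proof}
We may assume that it is alive at $t+20$ with probability at least $1/2$. Then there is a deterministic $z$, of level in $[t+9,t+12]$, such that with probability at least $c/b^2$ we have $Y(t+10)\in B(z,0.1)$ and $\omega$ is regular in $B(z,5)$. Add points on $B(z,0.1)$ with constant intensity $Cg\sqrt m$. The cost is $O(g^2)=O((\log n)^{2/3})$.

For $C$ large, with overwhelming probability this raises $F$ on $B(z,0.9)$ by more than its former oscillation over $B(z,3)$. Nothing changes outside $B(z,1.1)$. The new path follows the old one until it enters $B(z,1.1)$, so it does enter. It then has a neighbor in $B(z,0.9)$, which is higher than every node of $B(z,3)\setminus B(z,1.1)$. So it never leaves $B(z,1.1)$. Apply Lemma~\ref{lem:spr} with $q=2$.
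\end{proof}

Proposition~\ref{prp:main} completes the reduction of Section~\ref{sec:red}. It also shows that $\Pi_n(p,p')\to0$ if $p$ and $p'$ have different modes or different directions of arrival. From now on they have the same mode and the same direction of arrival, and $y'^k$, $Y'$, $M'$ refer to the path from $p'$.

\subsubsection{Proof of {\em (i)}}
Take $b=1$ and $H=\lceil(\log\log n)^7\rceil$. We use two lemmas, which are proved afterwards.

\begin{lemma}\label{lem:meet}
For every constant $C_2$ there is $\pi_n=n^{-o(1)}$, with $\pi_n\to0$, such that the following holds for $-r_1\le t\le-r_2$. Suppose both paths are alive at $t$ and $\|Y(t)-Y'(t)\|\le C_2$. Then, with conditional probability at least $\pi_n$, by level $t+\lceil\log n\rceil$ they have met or one has died.
\end{lemma}

\begin{lemma}\label{lem:spread}
Let $-2r_2\le t\le-r_2$. Given any history at $t$ and any interval of length $c\ell^2w$, the probability that the path is alive at $t+H$ with $v\cdot Y(t+H)$ in that interval is at most $2/3+o(1)$.
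\end{lemma}

Let $D_t=M_t-M'_t$ and $\Lambda=\sqrt L\,(\log n)^{-0.54(\kappa+1/6)}$. By Lemma~\ref{lem:mart}, the absolute drifts of $D$ over all levels add up to $n^{o(1)}$.

\medskip\noindent\emph{Step 1: $D_{-r_1}=o_P(\Lambda)$.}
Let $I_t$ be the event that the path is alive at $t$ and $|v\cdot\xi_j|>w$ for some $j\le(\log\log n)^2$. These steps read the sample only above level $t-H+2$ and within $O(H)$ of $Y(t-H)$. So $\P(I_t\mid\cF_{t-H})\le e^{-c\ell^2}$ by Lemma~\ref{lem:reg}. In \eqref{corr}, the terms with $j>C\log\log n$ add up to $O(1/\log n)$ by Lemma~\ref{lem:mem}. Therefore
\begin{equation}\label{fine}
|M_t-\psi(Y(t))|\le CJ_t(\log\log n)\big(w+1/\log n+\P(I_t\mid\cF_t)\big).
\end{equation}
Off $I_t$ we also have $|\psi(Y(t+1))-\psi(Y(t))|\le CJ_tw$. Stop the path if it leaves $\cK$, and put $\zeta=(\log\log n)^2(r_1/L)^{-2/3}$. We obtain
\[
\E(M_{t+1}-M_t)^2\le C\zeta^2J_t^2,\qquad -r_0+H\le t<-r_1 .
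\]
The first $H$ levels change $M$ by $O(H)$. Summing,
\[
M_{-r_1}-M_{-r_0}=O_P\big(\zeta\sqrt{r_1}\,J_{-r_1}\big)=O_P\big(\sqrt L\,(\log n)^{-0.57(\kappa+1/6)+o(1)}\big)=o_P(\Lambda),
\]
and likewise for $M'$. Finally, $|D_{-r_0}|\le CR(L/R)^\kappa\le n^{-c}\sqrt L$ by \eqref{ratio}. This is where $a<a_c(\kappa)$ is used.

\medskip\noindent\emph{Step 2: the paths do not move far apart.}
Let $\tau$ be the first level $t\ge-r_1$ at which $Y(t)=Y'(t)$, or a path is dead or outside $\cK$, or $|D_t|\ge\Lambda$, or $t=-r_2$. By Lemmas~\ref{lem:psi} and~\ref{lem:mart}, we can fix a large $C_2$ such that $\|Y(t)-Y'(t)\|>C_2$ implies $|D_t|>|D_{t+1}-D_t|$.

Call a level $t<\tau$ \emph{promising} if a meeting or a death by level $t+\lceil\log n\rceil$ has conditional probability at least $\pi_n$. Since $\sum_t\P(t<\tau\le t+\lceil\log n\rceil)\le\lceil\log n\rceil$, the expected number of promising levels is $n^{o(1)}$. The same holds given $\cF_{-r_1}$. At any other level $t<\tau$, Lemma~\ref{lem:meet} gives $\|Y(t)-Y'(t)\|>C_2$, so $D$ does not change sign. Hence
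\[
\E\big[|D_\tau|\bigm|\cF_{-r_1}\big]\le|D_{-r_1}|+n^{o(1)} .
\]
With Step 1, this gives $\P(|D_\tau|\ge\Lambda)\to0$.

\medskip\noindent\emph{Step 3: the paths do not run out of time.}
Let $t<\tau$ be a level in $[-2r_2,-r_2]$ that is not promising, and condition on $\cF_t$. Here $\ell\asymp\log\log n$ and $Hw\to0$. With probability $1-o(1)$, neither path dies by level $t+H$, and by \eqref{step} each stays within distance $20$ of the line through its position at $t$ in its local direction $N$. For $C_2$ large, the regions read from these two strips, up to level $t+H$, are disjoint. So the two paths are within $o(1)$ of being independent, in total variation. By \eqref{fine} and Lemma~\ref{lem:psi}, with probability $1-o(1)$,
\[
D_{t+H}=\psi(Y(t))\pm\|\nabla\psi(Y(t))\|\,v\cdot\big(Y(t+H)-Y(t)\big)-\psi(Y'(t+H))+O(J_t\ell w).
\]
By Lemma~\ref{lem:spread}, $D_{t+H}$ falls in any given interval of length $J_tw$ with probability at most $2/3+o(1)$. Its conditional variance is thus at least $cJ_t^2w^2$.

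Now sum $D_{t+H}^2-D_t^2$ over the levels $t=-2r_2+iH<\tau$, $i\ge0$. The sum telescopes and is at most $(\Lambda+CH)^2$. The drift contributes at most $\Lambda n^{o(1)}$ to its expectation. So the expected number of these levels, promising ones included, is at most $C\Lambda^2/(J_{-r_2}w)^2+n^{o(1)}$. This is $o(r_2/H)$, because
\[
J_{-r_2}\,w\sqrt{r_2/H}=\sqrt L\,(\log n)^{-0.51(\kappa+1/6)+o(1)}\gg\Lambda .
\]
It follows that $\P(\tau=-r_2)\to0$.

A death or an exit from $\cK$ has probability $o(1)$, by Lemma~\ref{lem:kill} and Proposition~\ref{prp:main}. Therefore $Y(\tau)=Y'(\tau)$ with probability tending to one, and then the terminal nodes coincide. \qed

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
We use cusps to steer both paths. The one in front is made to zigzag, which is a cheap way of slowing it down, until the other catches up. Put
\[
\theta=g^{-1/4},\qquad\rho=\theta^3,\qquad d=\ell^2\theta,\qquad\rho_*=2d,\qquad\theta_*=\rho_*^{1/3}.
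\]

\emph{The targets.} We may assume that both paths are alive at $t+5$ with probability at least $1/2$. If also $\omega$ is regular in the part of $B(Y(t),\log n)$ above level $t+2$, they go on to obey \eqref{step}. They then have positions with levels in $[t+20,t+C]$ whose $N$-coordinates differ by at most $0.6$. By pigeonholing, and exchanging the paths if necessary, there are deterministic points $z_0,z'_0$ with $\|z_0-z_0'\|\le C$ and $0\le N\cdot(z_0-z'_0)\le0.7$ such that the following event $E$ has probability at least $g^{-C}$: the sample is regular as above, and the paths have such positions in $B(z_0,\rho)$ and $B(z'_0,\rho)$.

Define
\[
z'_{j+1}=z'_j+(1-3\rho)N,\qquad z_{j+1}=z_j+(1-3\rho)N_j,
\]
where $N_j$ is $N$ turned by the angle $\theta$ toward the line $z'_0+\bbR N$ (either way if $z_j$ is on it). After $O(1/\theta)$ steps, $|v\cdot(z_j-z'_j)|$ is and remains at most $\theta$. At every step $N\cdot(z_j-z'_j)$ decreases by $(1+o(1))\theta^2/2$. So there is a first $j_*\le2\theta^{-2}$ with $\|z_{j_*}-z'_{j_*}\|\le d$, and $N\cdot(z_j-z_j')\ge-C\theta$ up to then. Let $z_*=z'_{j_*}+(1-3\rho_*)N$.

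The \emph{targets} are $z_*$ and the points $z_j,z'_j$ with $1\le j\le j_*$. The \emph{centers} are the targets and the points $z_0-iN$ and $z'_0-iN$ with $0\le i\le10$. A target is at distance at least $1/4$ from every other center, except that $z_j$ and $z'_j$ are only known to be $d/2$ apart.

\emph{The cusps.} At each $z_j$ and $z'_j$ add a cusp with parameters $(\rho,5\theta,10g\theta^{3/2})$. At $z_*$ add one with parameters $(\rho_*,5\theta_*,10g\theta_*^{3/2})$. Their heights are $O(g\theta^2)$ and $O(g\theta_*^2)$.

For a target $z$ and another center $o$, let $\beta=(\|z-o\|\wedge1)/\ell$. From the cusp at $z$ we exclude each direction $\vartheta$ for which $z+\vartheta$ is within $2\beta$ of $o$ or of the unit circle around $o$. With $\varrho=\|z-o\|$ we have $\|z+\vartheta-o\|^2-1=\varrho(\varrho+2\cos\varphi)$, where $\varphi$ is the angle between $\vartheta$ and $z-o$. So this excludes a length $O(\ell^{-1/2})$, and only boundedly many centers exclude anything. The thickness $\sigma$ of the cusp is at most $\beta$. Hence the cusp at $z$ puts no node in $B(o,\beta)$ and adds a constant to $F$ there.

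The supports have bounded overlap, so the total cost is
\[
O\big(\ell g^2(\theta^{-2}\theta^3+\theta_*^3)\big)=O(\ell^3g^{7/4})=o(\log n),
\]
since $g\le C(\log n)^{0.57}$. By Lemma~\ref{lem:spr} with $q=2$, it suffices to show that the modified paths meet whenever $E$ and the conclusions of Lemma~\ref{lem:cusp} hold.

\emph{The earlier steps are unchanged.} A step feels the added points only if it starts within distance $3$ of a target. Among the steps leading to $B(z_0,\rho)$ or $B(z'_0,\rho)$, such a step is one of the last ten, and it originally ended within $o(1/\ell)$ of a center $o$ that is not a target. The ranking in $B(o,1/(4\ell))$ is unchanged. By \eqref{incr}, the rest of the search disc was lower by at least $cg/\ell^2$, which exceeds the total added height $O(g\theta_*^2)$.

\emph{The targets are hit.} Let $z$ be one of the $z_j,z'_j$, and let $y$ be within $\rho$ of its predecessor. Then $1-4\rho\le\|z-y\|\le1-2\rho$ and $\|z-y-N\|\le2\theta$. In particular $B(z,\rho)\subset B(y)$. For $x'\in B(y)$ at distance $s\ge\rho$ from $z$, expanding $\|x'-y\|^2\le1$ gives $N\cdot(x'-z)\le4\rho+2\theta s-s^2/2$. Let $x$ be a node in $B(z,\rho/100)$. Since $g\rho\gg\ell$, \eqref{incr} shows that before the modification
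\[
F(x')-F(x)<g\,(5\rho+2\theta s-s^2/2).
\]
For $s\le5\theta$ this is less than $10g\theta^{3/2}\sqrt s$, which the cusp at $z$ overcomes. For $s\ge5\theta$ it is negative, and for $s\ge10\theta$ it is at most $-gs^2/4$. The cusp at the other target with the same index can add $O(g\theta^2)$ to the difference, but only if $s\ge\ell\theta/2$. The remaining cusps can add $O(g\theta_*^2)$, but only if $s\ge1/(4\ell)$. Both amounts are $o(gs^2)$. So $x$ beats $x'$, and the step goes to the top node of $B(z,\rho)$.

By induction both paths reach $B(z'_{j_*},\rho_*)$. The same computation, with $(\rho_*,\theta_*)$ in place of $(\rho,\theta)$, shows that both then move to the top node of $B(z_*,\rho_*)$. All this takes $O(\sqrt g)=o(\log n)$ levels.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
By Lemma~\ref{lem:renew}, it is enough to consider a path started from a given point $z$ of level $t+O(1)$ in an unconditioned process. By \eqref{step} and $Hw\to0$, there is a deterministic $k\asymp H\asymp\ell^7$ such that $v\cdot Y(t+H)=v\cdot y^k+O(w)$ with probability $1-o(1)$.

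Rotate the sample about $z$ by the angle $\theta=c_1\ell^2w/k=o(w)$. This rotates the path, and so, with probability $1-o(1)$, moves $v\cdot y^k$ by $(1+o(1))c_1\ell^2w$. With probability $1-o(1)$, the first $k$ steps are restricted steps in both the original and the rotated sample.

Any $k$ restricted steps read a region of area $O(kw)$ within distance $2$ of the line $z+\bbR N$. There the two intensities differ by $O(\sqrt m\,g\theta)$. By the chain rule, applied to the successively read regions, the Kullback--Leibler divergence between the laws of the two restricted paths is
\[
O(kwg^2\theta^2)=O(c_1^2\ell^4g^2w^3/k)=O(c_1^2).
\]
For $c_1$ small, their total variation distance is at most $1/3$. If $v\cdot y^k$ lies in an interval of length $c_1\ell^2w/2$ with probability $\alpha$, then after rotation it lies there with probability at most $1-\alpha+o(1)$. Thus $\alpha\le1-\alpha+1/3+o(1)$, which is the claim.
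\end{proof}

\subsubsection{Proof of {\em (ii)}}
The gradient lines $\gamma_p$ and $\gamma_{p'}$ are distinct, so they cross level $-r_0$ at a distance of order $R$ from each other. By (F), Lemma~\ref{lem:psi} and \eqref{ratio}, with probability tending to one,
\[
|\psi(y^0)-\psi(y'^0)|\ge cR(L/R)^\kappa\ge n^c\sqrt L .
\]
By \eqref{term}, $\psi$ then takes different values at the two terminal nodes. \qed

\end{document}
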